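# Optimal adaptivity for learning quantum sequential scattering models from expectation values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steps of a classical diffusion model can be trained in parallel. The quantum sequential scattering model (QSSM), which was modelled on diffusion, learns an $n$-qubit pure state in $n$ stages, each waiting for the one before. We determine how many stages are needed for pure states with polynomially bounded Schmidt ranks in a known qubit order. The learner may use polynomially many single-copy expectation values of inverse-polynomial accuracy. If these are overlaps on prefixes of the chain, as in the QSSM cost, the answer is $\Theta(n/\log n)$. If overlaps on arbitrary intervals are allowed, the answer is $\Theta(\log n/\log\log n)$, and no other observables do better. Our algorithm runs in polynomial time, needs no injectivity or decay of correlations, and improves on the $O(\log n)$ stages of pairwise merging. Its main tool is a norm on tensors in which gluing many intervals from their pair marginals always contracts the error.

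## I. Introduction

Classical generative models often divide a hard distribution into many easy steps. In a diffusion model the steps are executed in order, but they need not be learned in order, because the objective at each noise level is defined by the data alone [1].

Jing, Liu, Ren and Wang [2] carried this division over to quantum states. Their quantum sequential scattering model (QSSM) trains its $k$-th layer to reproduce the reduced state of the first $k$ qubits, using swap tests. Narrow layers suffice when the Schmidt ranks are small. The parallel training is lost, however. The experiments for layer $k$ can be chosen only after the earlier layers are known, so the device and the classical computer must alternate $n$ times. We ask how much of this alternation is necessary.

States of small Schmidt rank are matrix product states (MPS), and their tomography has been studied extensively. The general method of Cramer et al. [3] also sweeps along the chain. Reconstruction from fixed local marginals takes one stage, but needs an extra hypothesis, such as injectivity, invertibility or small conditional mutual information [3–5]. Lin, Chia and Hung [6] learn arbitrary MPS by merging blocks along a tree of logarithmic depth. To our knowledge, $O(\log n)$ was the smallest number of stages known for polynomial Schmidt rank in our setting. Separations between adaptive and nonadaptive quantum learning are known for other tasks [7, 8], and round hierarchies are known in classical property testing [9].

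We show that the optimal number of stages is $\Theta(\log n/\log\log n)$. The harder direction is the upper bound. At Schmidt rank $r$, merging $m$ blocks directly requires tomography in dimension $r^{2m}$. When $r$ is a power of $n$ this forces $m=O(1)$, which suggests that $\log n$ stages are necessary. We nevertheless merge $(\log n)^{\Omega(1)}$ blocks at a time, at an amortized cost of two stages per level.

Two earlier ideas guide the construction. Overlapping marginals determine a state when conditional mutual information is small [5]. Also, a bounded entropic quantity cannot change much at every length scale, as in the saturation arguments for area laws [10]. We need a one-shot combination of the two that holds for every target and gives inverse-polynomial error.

Section II defines the model and Section III states the results. Section IV describes the algorithm, and Section V discusses limitations. All proofs are in the appendices.

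## II. Preliminaries

### A. Rank sequences and scattering layers

Logarithms are to base two. The target is an $n$-qubit pure state $\rho=|\phi\rangle\langle\phi|$. A *window* $I$ is an interval of qubits, with Hilbert space $\mathcal H_I$ and reduced state $\rho_I$. We write $\rho_k$ for the reduced state of the first $k$ qubits. Following [2], the *rank sequence* lists the ranks of the $\rho_k$. Let $\mathcal M_{n,r}$ be the set of pure states whose rank sequence is bounded by $r$.

A QSSM of width $w$ is a circuit $U_n\cdots U_1|0\rangle^{\otimes n}$ in which $U_k$ acts on at most $w$ consecutive qubits, starting at qubit $k$. Every state in $\mathcal M_{n,r}$ has a QSSM of width $\lceil\log r\rceil+1$, computable from its MPS description [2, 11]. The training cost of layer $k$ is

$$\|\sigma_k-\rho_k\|_2^2=\operatorname{Tr}[\sigma_k^2]+\operatorname{Tr}[\rho_k^2]-2\operatorname{Tr}[\sigma_k\rho_k],$$

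where $\sigma_k$ is the reduced state of the model. Apart from an additive constant, the target enters only through the last overlap.

### B. Queries and stages

We use quantum statistical queries [12, 13], a standard model of the information available to variational algorithms [14].

**Definition 1.** A *query* is a Hermitian operator $O$ with $\|O\|\le1$. It is answered by any number within the *tolerance* $\tau$ of $\operatorname{Tr}[O\rho]$. A *window query* has $O=\sigma\otimes\mathbb 1$ for a density matrix $\sigma$ on a window. It is a *prefix query* if the window starts at the first qubit. A *stage* is a batch of queries chosen using only the answers from earlier stages.

A learner is *query-efficient* if its total number of queries $N$ and $1/\tau$ are polynomial in $n$. It *learns* a class to error $\varepsilon\le1/2$ if, for every target in the class and all valid answers, it outputs a pure state within trace distance $\varepsilon$ with probability at least $2/3$.

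A window query is implemented by swap tests. The whole training of one narrow QSSM layer needs only one stage. Indeed, once the earlier layers are fixed, $\sigma_k$ lies in a known small subspace, and one batch of overlaps estimates $\rho_k$ on that subspace.

## III. Main Results

We prove **(1)** that prefix costs force almost linearly many stages, **(2)** that window costs allow fewer than logarithmically many, and **(3)** that no observables improve the latter bound by more than a constant factor.

Throughout, $c\ge1$ is a fixed constant, $2\le r\le n^c$ and $n^{-c}\le\varepsilon\le1/2$. The learner knows $r$ and the qubit order.

### A. Prefix costs are sequential

**Proposition 1.** *The optimal number of stages for query-efficient learning of $\mathcal M_{n,r}$ from prefix queries is $\Theta(n/\log n)$. The lower bound already holds for computational basis states.*

Thus no change of optimizer or schedule can substantially parallelize training on the QSSM costs.

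### B. Sublogarithmic learning from windows

Our main result uses the same overlap measurement, but lets the left endpoint of the window move.

**Proposition 2.** *There is a deterministic learner for $\mathcal M_{n,r}$, with error $\varepsilon$, that uses*

$$(14+o(1))\,\frac{\log n}{\log\log n}$$

*stages. It makes polynomially many window queries of inverse-polynomial tolerance, and each query state has a polynomial-size preparation circuit. It runs in polynomial classical time and outputs a QSSM of width $\lceil\log r\rceil+1$.*

Classical time counts exact arithmetic and matrix decompositions of polynomial size. Nothing is assumed about the Schmidt coefficients or the correlations of the target.

### C. A matching bound for all observables

**Proposition 3.** *Let $m\ge2$ and $T\ge0$ be integers with $m^{T+1}\le n$. Consider any $T$-stage learner making at most $N$ arbitrary queries of tolerance $\tau$. For some target in $\mathcal M_{n,T+1}$ and some valid answers, its output $\psi$ satisfies $|\langle\psi|\phi\rangle|^2>1/2$ with probability at most*

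$$\frac12+\frac{Nn\,2^{-m}}{\tau^2}.$$

For a query-efficient learner, take $m=\lceil\log(7Nn/\tau^2)\rceil=O(\log n)$. If $r\ge\log n$, the learner needs at least $(1-o(1))\log n/\log\log n$ stages. Hence **for $\log n\le r\le n^c$, the optimal number of stages is $\Theta(\log n/\log\log n)$.**

## IV. The window gluing algorithm

Every $\rho_I$ has rank at most $r^2$. The algorithm estimates its support for a hierarchy of windows, using two subroutines of one stage each.

- **Compress** reduces a subspace of polynomial dimension to one of dimension at most $r^2$, losing almost no weight of the target (Lemma S2).
- **Glue** takes a chain of windows, each with a known low-rank operator applied to it. It estimates the marginals of single windows and adjacent pairs, and returns a subspace of polynomial dimension on their union (Lemma S3).

The following intuition explains why gluing helps. If $L,B,C,R$ are consecutive regions partitioning a pure state, then

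$$I(L:C\,|\,B)=I(L:CR)-I(L:R).$$

The left side measures the obstruction to gluing. The right side is the drop in mutual information across a window when it grows from $B$ to $BC$. That mutual information is at most $2\log r$, so it cannot drop sharply at many scales.

Different branches of a superposition can have their drops at different scales, and the learner does not know where. The algorithm therefore updates every scale at every stage. It merges old estimates slowly and accurately, and glues only the recent corrections quickly.

---

**Algorithm 1: Window gluing**

**Parameters:** $\ell=\lceil100\log(nr/\varepsilon)\rceil$, $\ m=\lfloor\ell^{1/7}\rfloor$, $\ h=\lceil\log n/\log m\rceil$, $\ T=2h+m+\lceil\ell/m\rceil$.

**Blocks:** Level $0$ consists of single qubits. Each block of level $j+1$ joins at most $m$ consecutive blocks of level $j$, its children. Level $h$ is the whole chain.

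**Initialization:** A projector $P_{I,t}$ on each block $I$ is available after stage $t$. It is always $\mathbb 1$ at level $0$. At higher levels it is $0$ for $t<m+2$.

**Update:** Run the following concurrently for all $m\le t\le T-2$ and all blocks $I$ above level $0$. Let $B_1,\dots,B_p$ be the children of $I$, and put $P_i^-=P_{B_i,t-m}$ and $P_i^+=P_{B_i,t}$.

1. *Stages $t-m+1$ to $t$.* For every $u$, set $R_{u,u}=P_u^-$ and compute $R_{u,v}=\mathrm{Compress}(R_{u,v-1}\otimes P_v^-)$ for $v=u+1,\dots,p$.
2. *Stage $t+1$.* For $\Omega\subseteq\{1,\dots,p\}$, let $C_\Omega$ be the tensor product of $P_i^+-P_i^-$ for $i\in\Omega$ and of $R_{u,v}$ for the maximal intervals $[u,v]$ outside $\Omega$. For each nonempty $\Omega$, cut this product just before every element of $\Omega$ except the first. If the number of factors is even, join the last two. Apply Glue to the factors.
3. *Stage $t+2$.* Let $S$ project onto the sum of the glued subspaces and the range of $C_\emptyset$. Set $P_{I,t+2}=\mathrm{Compress}(S)$.

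**Output:** Take a unit vector in the range of the final projector on the whole chain. Truncate it to Schmidt rank $r$ and convert it to a QSSM.

---

## V. Conclusion and Discussion

The long chain of dependent stages in the QSSM comes from its prefix costs. With window overlaps, circuits of the same form can be learned in $\Theta(\log n/\log\log n)$ stages, which is optimal among all expectation-value learners.

The result counts adaptive stages, not circuit depth. Our learner uses linear algebra rather than gradient descent, and its polynomial exponents are far too large for practical use. The lower bound also covers individual outcomes of two-outcome measurements (Remark 1). It does not cover measurements with exponentially many outcomes, such as classical shadows [15], which can be chosen nonadaptively.

We have not determined the leading constant, which lies between $1$ and $14$. It would also be useful to reach the same number of stages for targets at constant distance from $\mathcal M_{n,r}$.

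---

# Supplementary Material

## Appendix A: Preliminaries on window tensors

In Appendices A–C, $n$ is sufficiently large, $\ell$ and $m$ are as in Algorithm 1, and

$$\tau=2^{-20\ell},\quad \eta=2^{-\ell/2},\quad d=4r^{10},\quad \alpha=\frac1{4m^2},\quad \delta=\frac{\ell}{m^2},\quad \kappa=4^{\alpha\ell}.$$

Thus $nr/\varepsilon\le2^{\ell/100}$, $d\le4\cdot2^{\ell/10}$, $\kappa=2^{o(\ell)}$, $\ell\ge m^7$ and $\log\ell=O(\log m)$. A contraction is an operator of norm at most one.

### 1. Removing small Schmidt coefficients

Suppose some cut has a nonzero Schmidt coefficient below $2^{-\ell}$. Delete that term and renormalize, which moves the vector by at most $2\cdot2^{-\ell}$. The deletion can be performed by a projector on either side of the cut. It therefore increases no rank in the rank sequence, and it lowers one.

After at most $nr$ deletions we reach $\phi'\in\mathcal M_{n,r}$, with all nonzero Schmidt coefficients at least $2^{-\ell}$ and

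$$\|\phi-\phi'\|\le2nr\,2^{-\ell}.$$

From now on through Appendix C, reduced states and tensors refer to $\phi'$. This vector is used only in the analysis.

Let $V\subseteq\mathcal H_I$ have a known orthonormal basis $e_1,\dots,e_D$, with $D\le2^{18\ell}$. Query the states $e_i$, $(e_i+e_j)/\sqrt2$ and $(e_i+\mathrm ie_j)/\sqrt2$. This gives each matrix entry of the true reduced state on $V$ to within $3\tau$. So **one stage estimates the compression of $\rho_I$ to $V$**, as a Hermitian matrix, with operator-norm error at most

$$3D\tau+4nr2^{-\ell}\le\eta.$$

### 2. Three norms

We use Vidal's canonical form [16]. At the cut after qubit $x\in\{0,\dots,n\}$, write the Schmidt decomposition as $\phi'=\sum_\mu\lambda_{x,\mu}L_{x,\mu}\otimes R_{x,\mu}$. For a window $I=(x,y]$, define $\Gamma^I_{\mu\nu}\in\mathcal H_I$ by

$$\phi'=\sum_{\mu,\nu}\lambda_{x,\mu}\lambda_{y,\nu}\,L_{x,\mu}\otimes\Gamma^I_{\mu\nu}\otimes R_{y,\nu}.$$

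Orthonormality of the Schmidt vectors gives

$$\sum_\nu\lambda_{y,\nu}^2\langle\Gamma^I_{\mu\nu}|\Gamma^I_{\mu'\nu}\rangle=\delta_{\mu\mu'},\qquad \sum_\mu\lambda_{x,\mu}^2\langle\Gamma^I_{\mu\nu}|\Gamma^I_{\mu\nu'}\rangle=\delta_{\nu\nu'}.\tag{A1}$$

A *tensor* on $I$ is any array $X=(X_{\mu\nu})$ of vectors in $\mathcal H_I$ with these index sets. Operators on $\mathcal H_I$ act on it entrywise. For tensors on adjacent windows $I=(x,y]$ and $J=(y,z]$, put

$$(X*Y)_{\mu\xi}=\sum_\nu\lambda_{y,\nu}X_{\mu\nu}\otimes Y_{\nu\xi}.$$

Then $\Gamma^I*\Gamma^J=\Gamma^{I\cup J}$. Define

$$\rho[X]=\sum_{\mu,\nu}\lambda_{x,\mu}^2\lambda_{y,\nu}^2|X_{\mu\nu}\rangle\langle X_{\mu\nu}|,$$

$$|X|_0^2=\operatorname{Tr}\rho[X],\qquad |X|_1^2=\Big\|\sum_{\mu,\nu}|X_{\mu\nu}\rangle\langle X_{\mu\nu}|\Big\|.$$

In particular $\rho[\Gamma^I]=\rho_I$, and $|X|_0\le|X|_1\le4^\ell|X|_0$. The first norm is the length of the state vector defined by $X$. The second plays the role of correlation across the window.

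We interpolate between them using Peetre's $K$-functional [17]:

$$K(s,X)=\inf_{X=X'+X''}\big(|X'|_0+s|X''|_1\big),\qquad |X|_\alpha=\sup_{s>0}s^{-\alpha}K(s,X).$$

This is a norm. Since $K(1,X)=|X|_0$ and $K(s,X)\le\min\{|X|_0,s|X|_1\}$,

$$|X|_0\le|X|_\alpha\le|X|_0^{1-\alpha}|X|_1^{\alpha}\le\kappa|X|_0.\tag{A2}$$

**Lemma S1 (Monotonicity).** *None of the three norms increases when one applies a contraction, sets some rows or columns of the array to zero, or multiplies on either side by the tensor $\Gamma^J$ of an adjacent window. Moreover, $\operatorname{Tr}_J\rho[X*C\Gamma^J]\le\rho[X]$ for every contraction $C$.*

*Proof.* The operations are linear, so it suffices to treat $|\cdot|_0$ and $|\cdot|_1$. The first two operations are immediate.

The first identity in (A1) gives $\operatorname{Tr}_J\rho[X*\Gamma^J]=\rho[X]$. This proves the claim for $|\cdot|_0$, and also the last assertion because $C^\dagger C\le\mathbb 1$.

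Next, $|X|_1$ is the norm of the map $\mathsf X:|\mu,\nu\rangle\mapsto X_{\mu\nu}$. The corresponding map for $X*\Gamma^J$ is $(\mathsf X\otimes\mathbb 1)\mathsf V$, where

$$\mathsf V|\mu,\xi\rangle=\sum_\nu\lambda_{y,\nu}|\mu,\nu\rangle\otimes\Gamma^J_{\nu\xi}.$$

The second identity in (A1) says that $\mathsf V$ is an isometry. Multiplication on the left is symmetric. ∎

We use the following consequence repeatedly. Take a product of tensors $C_j\Gamma^{J_j}$, where the $C_j$ are contractions, and restrict the index at each cut to a subset. Then each norm of the product is at most that of any consecutive subproduct with the same restrictions.

### 3. Compression

**Lemma S2 (Compress).** *Given a projector $S$ on $\mathcal H_I$ of rank at most $2^{18\ell}$, one stage yields a projector $P\le S$ with*

$$\operatorname{rank}P\le\operatorname{rank}\rho_I\le r^2,\qquad |(S-P)\Gamma^I|_0\le r\sqrt{2\eta}.$$

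*Proof.* Estimate $S\rho_IS$ within $\eta$, and let $P$ be the spectral projector of the estimate for eigenvalues above $\eta$. Weyl's inequality gives the rank bound. The operator $(S-P)\rho_I(S-P)$ has norm at most $2\eta$ and rank at most $r^2$, which bounds its trace. ∎

## Appendix B: Gluing in one stage

**Lemma S3 (Glue).** *Let $J_1,\dots,J_k$ be consecutive windows, with $k\le m$ odd. Let $C_j$ be known Hermitian contractions on them, each of rank at most $d$. Put*

$$Z_j=C_j\Gamma^{J_j},\qquad Z=Z_1*\cdots*Z_k,\qquad \Lambda=\max_j|Z_j|_\alpha+2d\sqrt\eta.$$

*One stage yields a projector $S$ of rank at most $2^{17\ell}$ with*

$$|(\mathbb 1-S)Z|_\alpha\le2^{-m^2-m}\Lambda.$$

*Proof.* Let $V_j$ be the range of $C_j$. The claim is trivial if $k=1$ or some $V_j=0$, so assume otherwise. All operators below act on the spaces $V_j$ and their tensor products.

**(1) The queries.** Estimate $\rho[Z_j]$ and $\rho[Z_j*Z_{j+1}]$ within $\eta$, by estimating the reduced states on $V_j$ and $V_j\otimes V_{j+1}$ and conjugating by the $C_j$. Add $3d\eta\mathbb 1$ to the first estimate and $\eta\mathbb 1$ to the second. Call the results $\omega_j$ and $\omega_{j,j+1}$. Using Lemma S1,

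$$\rho[Z_j]+2d\eta\mathbb 1\le\omega_j\le\rho[Z_j]+4d\eta\mathbb 1,$$

$$\rho[Z_j*Z_{j+1}]\le\omega_{j,j+1},\qquad \operatorname{Tr}_{j+1}\omega_{j,j+1}\le\omega_j.\tag{B1}$$

No further queries are made. Put $\beta^2=\max_j\operatorname{Tr}\omega_j$. Then $\beta\le\Lambda$ and $\beta^2\le2$.

**(2) Dyadic decomposition.** For $b\in\{0,\dots,\ell\}$, let $\Pi_{j,b}$ be the spectral projector of $\omega_j/\beta^2$ for the interval $(4^{-b-1},4^{-b}]$. These projectors sum to the identity on $V_j$, and $\operatorname{rank}\Pi_{j,b}\le4^{b+1}$. Give a Schmidt index the label $a\in\{0,\dots,\ell\}$ if its coefficient lies in $(2^{-a-1},2^{-a}]$.

Number the cuts bounding the windows by $0,\dots,k$. Then $Z$ is a sum of *terms*, one for each list $(a_0,\dots,a_k;b_1,\dots,b_k)$. The $j$-th factor $Y_j$ of a term is $\Pi_{j,b_j}Z_j$, with its indices restricted to the labels $a_{j-1}$ and $a_j$. Set

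$$M_j=a_{j-1}+a_j-b_j\le2\ell.$$

We claim that

$$|Y_j|_1\le4\Lambda\,2^{M_j},\qquad |Y_j|_0\le4\Lambda\,2^{-\alpha M_j}.\tag{B2}$$

The first bound follows from

$$|Y_j|_1^2\le4^{a_{j-1}+a_j+2}\|\rho[Y_j]\|\le4^{a_{j-1}+a_j+2}\beta^24^{-b_j}.$$

For the second, take any splitting $Z_j=X'+X''$, and apply the projector and the index restrictions to both parts. The resulting tensors satisfy $|Y'|_0\le|X'|_0$ and

$$|Y''|_0^2\le4^{-a_{j-1}-a_j}\operatorname{rank}(\Pi_{j,b_j})\,|X''|_1^2\le4^{1-M_j}|X''|_1^2.$$

Hence $|Y_j|_0\le K(2^{1-M_j},Z_j)\le2^{\alpha(1-M_j)}\Lambda$, which proves (B2).

**(3) Unbalanced terms are small.** Put $g=4\Lambda2^{-m^3/8}$. For any tensor $X$ and any $M\le2\ell$,

$$|X|_0\le4\Lambda2^{-\alpha M}\ \text{ and }\ |X|_1\le4\Lambda2^{M-\delta}\quad\Longrightarrow\quad|X|_\alpha\le g.\tag{B3}$$

Indeed, (A2) gives $|X|_\alpha\le4\Lambda2^{\alpha^2M-\alpha\delta}$, and the exponent is at most $-\ell/(8m^4)\le-m^3/8$.

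Call a list, or its term, *balanced* if $\max_jM_j-\min_jM_j\le\delta$. In an unbalanced term, bound $|\cdot|_0$ by the factor with the largest $M_j$, and $|\cdot|_1$ by the factor with the smallest. By Lemma S1, (B2) and (B3), the term has $\alpha$-norm at most $g$.

Now group the terms according to $(a_0,a_k;b_1,\dots,b_k)$. There are at most $(\ell+1)^{m+2}$ groups, each with at most $(\ell+1)^m$ terms. Let $G$ be the sum of one group. If the group has no balanced list, then $|G|_\alpha\le(\ell+1)^mg$ and we discard it.

Otherwise fix a balanced list $a^*$ in the group, with values $M_j^*$, and let $M^*=\min_jM_j^*$. Balance is an arithmetic condition on the labels, so the learner can make this choice by enumeration.

For any balanced list $a$ in the same group, set $u=a-a^*$. Since

$$a_{j+1}-a_{j-1}=M_{j+1}-M_j+b_{j+1}-b_j,$$

we have $|u_{j+1}-u_{j-1}|\le2\delta$. The even positions are linked to $u_0=0$. The odd positions are linked to $u_k=0$, because $k$ is odd. Therefore

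$$|a_j-a_j^*|\le m\delta\quad\text{for all }j.\tag{B4}$$

**(4) Pair projectors almost fix the group.** For $1\le j<k$, put

$$\theta_j=a_{j-1}^*+a_{j+1}^*-M^*+5m\delta,\qquad \Pi^{(j)}=\Pi_{j,b_j}\otimes\Pi_{j+1,b_{j+1}}.$$

Let $F_j$ be the spectral projector of $\Pi^{(j)}\omega_{j,j+1}\Pi^{(j)}/\beta^2$ for eigenvalues above $4^{-\theta_j}$. We claim that

$$|(\mathbb 1-F_j)G|_\alpha\le(\ell+1)^mg.\tag{B5}$$

Split $G$ into partial sums $G'$ in which only $a_j$ varies. A partial sum with no balanced list has $\alpha$-norm at most $(\ell+1)g$.

In any other partial sum, the fixed labels satisfy (B4). Since $k\ge3$, there is a factor with index $i\notin\{j,j+1\}$. It does not involve $a_j$, and $M_i\ge M:=M^*-2m\delta$. By (B2) and Lemma S1,

$$|(\mathbb 1-F_j)G'|_0\le4\Lambda2^{-\alpha M}.$$

The index at cut $j$ is unrestricted in $G'$. So the part of $(\mathbb 1-F_j)G'$ on $J_j\cup J_{j+1}$ is $(\mathbb 1-F_j)\Pi^{(j)}(Z_j*Z_{j+1})$, with only its outer indices restricted. By (B1), its operator $\rho[\cdot]$ has norm at most $\beta^24^{-\theta_j}$. As in the first bound of (B2),

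$$|(\mathbb 1-F_j)G'|_1\le4\beta\,2^{a_{j-1}+a_{j+1}-\theta_j}\le4\Lambda2^{M^*-3m\delta}\le4\Lambda2^{M-\delta}.$$

Now (B3) gives $|(\mathbb 1-F_j)G'|_\alpha\le g$. Summing over $G'$ proves (B5).

Define

$$F_{\rm e}=\Pi_{1,b_1}\otimes F_2\otimes F_4\otimes\cdots\otimes F_{k-1},\qquad F_{\rm o}=F_1\otimes F_3\otimes\cdots\otimes F_{k-2}\otimes\Pi_{k,b_k},$$

and $W=F_{\rm e}F_{\rm o}$. This is a product of projectors, and the two single-window projectors fix $G$. The identity $\mathbb 1-Q_1\cdots Q_s=\sum_iQ_1\cdots Q_{i-1}(\mathbb 1-Q_i)$ therefore gives

$$|G-WG|_\alpha\le m(\ell+1)^mg.\tag{B6}$$

**(5) The dimension count telescopes.** By (B1) and the definition of $F_j$,

$$\operatorname{Tr}_{j+1}F_j\le4^{\theta_j}\beta^{-2}\,\Pi_{j,b_j}\omega_j\Pi_{j,b_j}\le4^{\theta_j-b_j}\Pi_{j,b_j}.$$

In $\operatorname{Tr}[WW^\dagger]=\operatorname{Tr}[F_{\rm e}F_{\rm o}]$, trace out the last window and apply this inequality. What remains is again the trace of a product of two positive operators of the same alternating form, with one window fewer. Iterating gives

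$$\operatorname{Tr}[WW^\dagger]\le d\prod_{j=1}^{k-1}4^{\theta_j-b_j}.$$

Moreover,

$$\theta_j-b_j=a_{j+1}^*-a_j^*+M_j^*-M^*+5m\delta\le a_{j+1}^*-a_j^*+6m\delta.$$

The exponents sum to at most $\ell+6m^2\delta=7\ell$. Hence

$$\operatorname{Tr}[WW^\dagger]\le d\,4^{7\ell}.\tag{B7}$$

**(6) Extracting a subspace.** We approximate the range of $W$ by a classical sweep, which also gives an efficient description. Put $\gamma=(2^\ell md^2)^{-2}$, $H_j=\operatorname{Tr}_{>j}[WW^\dagger]$ and $S^{(0)}=1$. Let $S^{(j)}$ be the spectral projector of

$$(S^{(j-1)}\otimes\mathbb 1)H_j(S^{(j-1)}\otimes\mathbb 1)$$

for eigenvalues above $\gamma$. By (B7), its rank is at most $m^2d^52^{16\ell}$. The projector $Q=S^{(j-1)}\otimes\mathbb 1-S^{(j)}$ satisfies $\|QH_jQ\|\le\gamma$.

At most one factor of $W$ crosses cut $j$. Thus $W=\sum_iA_i\otimes A_i'$ across this cut, with at most $d^2$ terms and Hilbert–Schmidt orthonormal $A_i'$. Then $H_j=\sum_iA_iA_i^\dagger$, so $\|QA_i\|\le\sqrt\gamma$ and $\|QW\|\le d^2\sqrt\gamma$. Summing over $j$ gives

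$$\|(\mathbb 1-S^{(k)})W\|\le2^{-\ell}.$$

Since $|G|_\alpha\le\Lambda$, (B6) implies

$$|(\mathbb 1-S^{(k)})G|_\alpha\le m(\ell+1)^mg+2^{-\ell}\Lambda.$$

Finally, let $S$ project onto the sum of the ranges of $S^{(k)}$ over all retained groups. Its rank is at most $(\ell+1)^{m+2}m^2d^52^{16\ell}\le2^{17\ell}$. Summing the errors over all groups gives

$$|(\mathbb 1-S)Z|_\alpha\le2^{O(m\log m)}\big(2^{-m^3/8}+2^{-\ell}\big)\Lambda\le2^{-m^2-m}\Lambda.\qquad∎$$

## Appendix C: Effectiveness of the algorithm

This appendix proves Proposition 2.

### 1. The error recursion

We first check that the subroutines apply. Every $P_i^\pm$ and $R_{u,v}$ has rank at most $r^2$. Each difference $P_i^+-P_i^-$ is a Hermitian contraction of rank at most $2r^2$. In step 2, the first factor has rank at most $2r^6$ and the others have rank at most $2r^4$. After two are joined, all ranks are at most $d$. The projector $S$ in step 3 has rank at most $2^m2^{17\ell}\le2^{18\ell}$.

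Let $E_j(t)$ be the maximum of $|(\mathbb 1-P_{I,t})\Gamma^I|_\alpha$ over blocks $I$ of level $j$. An update at level $j+1$ has four sources of error.

*Projection onto the children.* Telescoping and Lemma S1 give

$$\Big|\Big(\mathbb 1-\bigotimes_iP_i^+\Big)\Gamma^I\Big|_\alpha\le mE_j(t).$$

*Merging old estimates.* Write $P_i^+=P_i^-+(P_i^+-P_i^-)$ and expand the tensor product over subsets $\Omega$. The operator $C_\Omega$ arises from the corresponding summand by at most $m$ replacements of $R_{u,v-1}\otimes P_v^-$ by $R_{u,v}$. By Lemmas S1 and S2 and (A2),

$$\Big|\Big(\bigotimes_iP_i^+-\sum_\Omega C_\Omega\Big)\Gamma^I\Big|_\alpha\le2^mm\kappa r\sqrt{2\eta}.$$

*Gluing corrections.* We have $(\mathbb 1-S)C_\emptyset=0$. For nonempty $\Omega$, every tensor passed to Glue contains a factor $(P_i^+-P_i^-)\Gamma^{B_i}$. Its $\alpha$-norm is therefore at most $E_j(t)+E_j(t-m)$. By Lemma S3,

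$$\sum_\Omega|(\mathbb 1-S)C_\Omega\Gamma^I|_\alpha\le2^{-m^2}\big(E_j(t)+E_j(t-m)+2d\sqrt\eta\big).$$

*Final compression.* This adds at most $\kappa r\sqrt{2\eta}$.

The terms involving $\eta$ sum to at most $\zeta:=2^{-\ell/10}$. For $t\ge m$ we obtain

$$E_{j+1}(t+2)\le(m+1)E_j(t)+2^{-m^2}E_j(t-m)+\zeta.\tag{C1}$$

It follows that

$$E_j(t)\le(m+3)^j\big(\kappa\,2^{-m(t-m-2j)}+\zeta\big).\tag{C2}$$

For $j=0$ the error vanishes. For $j\ge1$ and $t<m+2$ it is at most $\kappa$, so (C2) holds. For the inductive step, let $U$ be the right side of (C2) at $(j,t)$. Each of $E_j(t)$, $2^{-m^2}E_j(t-m)$ and $\zeta$ is at most $U$. Then (C1) gives $E_{j+1}(t+2)\le(m+3)U$, which is (C2) at $(j+1,t+2)$.

### 2. Accuracy and number of stages

For large $n$ we have $(m+3)^h\le(mn)^{3/2}\le n^2$. Thus

$$E_h(T)\le n^2(\kappa2^{-\ell}+\zeta)\le\varepsilon/n^2.$$

On the whole chain, $\Gamma$ is the single vector $\phi'$. By Lemma S2, the final projector has rank at most one, and by the error bound it is nonzero. Write it as $|\psi\rangle\langle\psi|$. After a choice of phase, $\|\psi-\phi\|\le2\varepsilon/n^2$.

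Sequential singular value truncation to rank $r$ changes a vector by at most $\sqrt{n-1}$ times its distance from the vectors with all Schmidt ranks at most $r$ [18, Corollary 2.4]. Truncating $\psi$ and normalizing therefore gives a state in $\mathcal M_{n,r}$ within $\varepsilon$ of $\phi$. We convert this state to a QSSM.

Since $\ell=\Theta(\log n)$, we have $\log m=(1/7+o(1))\log\log n$. Hence

$$T=2h+m+\lceil\ell/m\rceil=(14+o(1))\frac{\log n}{\log\log n}.$$

### 3. Running time

There are at most $nhT$ updates. Each uses $2^{O(\ell)}$ queries and enumerates $2^{O(m\log\ell)}=n^{o(1)}$ subsets and label lists. It remains to represent the subspaces.

For each block $B$, maintain an orthonormal basis of the sum $\mathcal U_B$ of the ranges of all $P_{B,t}$ found so far. Its dimension is at most $(T+1)r^2$. An update takes place inside $\mathcal U_{B_1}\otimes\cdots\otimes\mathcal U_{B_p}$.

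The projectors $R_{u,v}$ and $S^{(j)}$ are given by nested isometries. Consequently every subspace used in an update has a basis of MPS over these $p$ sites, with bond dimension $2^{O(\ell)}$. The constant in this exponent does not depend on the level or the time. Inner products of such vectors take polynomial time, which suffices to orthonormalize sums of subspaces. The matrices in step (6) of Lemma S3 also take polynomial time, because $W$ is a matrix product operator of bond dimension at most $d^2$.

Unfolding the levels expresses each query state, and $\psi$, as a binary tree tensor network of polynomial size whose leaves are in the qubit order. QR decompositions make its tensors isometric. Each isometry acts on $O(\ell)$ qubits, so the state has a polynomial-size circuit.

The $k$-th step of the final truncation needs the compression of $\operatorname{Tr}_{>k}|\psi\rangle\langle\psi|$ to a known MPS subspace of dimension at most $2r$. Consider the path from the root to leaf $k$. Contract each subtree to its left with the corresponding MPS segment, from the leaves upward, keeping three open indices. Contract each subtree to its right with its conjugate. What remains is a ladder along the path, with a bounded number of polynomial-size indices across each cut. This step also takes polynomial time, which proves Proposition 2. ∎

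## Appendix D: Necessity of adaptive stages

Both lower bounds prescribe *ideal answers* that reveal a random target gradually. A valid oracle returns the ideal answer when it is within tolerance, and the exact value otherwise. The real and ideal runs coincide unless some answer in the ideal run is invalid. We condition on the learner's random coins throughout.

### 1. Proof of Proposition 1

Let the target be $|x\rangle$ for uniform $x\in\{0,1\}^n$, and put $q=\lceil\log(7N/\tau)\rceil$. In stage $t$, answer a query on the first $k$ qubits exactly if $k\le tq$, and with $0$ otherwise.

The queries of stage $t$ then depend only on the first $(t-1)q$ bits of $x$. Given those bits, a query with $k>tq$ has a nonnegative true value of mean at most $2^{-q}$, because $\operatorname{Tr}\sigma=1$. By Markov's inequality, some ideal answer is invalid with probability at most $N2^{-q}/\tau\le1/7$.

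If there are $T<n/q$ stages, the ideal output is independent of $x_n$. It has squared overlap above $1/2$ with at most one of the two orthogonal possibilities. The success probability is at most $1/2+1/7<2/3$, so $T\ge n/q=\Omega(n/\log n)$.

For the upper bound, repeatedly append up to $\lceil\log n\rceil$ qubits to the current prefix, and apply Lemma S2 to $P\otimes\mathbb 1$, where $P$ is the current projector. This uses $O(n/\log n)$ stages of prefix queries. By Lemma S1, the errors sum to at most $nr\sqrt{2\eta}\le\varepsilon/n^2$. Conclude as in Appendix C.2. ∎

### 2. Proof of Proposition 3

Take a complete $m$-ary tree whose leaves have height $1$ and whose root has height $T+1$. It has at most $m^{T+1}\le n$ vertices. Place a qubit at each vertex, list the vertices in depth-first preorder, and append the unused qubits in state $|0\rangle$.

Give each vertex $v$ an independent uniform sign $s_v$. On its subtree define

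$$|\phi_v\rangle=\frac1{\sqrt2}\Big(|0\rangle_v|0\cdots0\rangle+s_v|1\rangle_v\bigotimes_{u\text{ child of }v}|\phi_u\rangle\Big),$$

with empty products at the leaves. The target is the state at the root.

A cut splits at most one child's subtree, and the first summand adds at most one to the Schmidt rank. By induction, the target lies in $\mathcal M_{n,T+1}$. Note also that flipping $s_v$ turns $\phi_v$ into an orthogonal state.

Fix a query $O$ and let $f(s)=\langle\phi|O|\phi\rangle$. For a non-leaf vertex $v$, split the target according to the value of qubit $v$:

$$\phi=\chi_0+s_v\chi_1,\qquad \|\chi_0\|^2+\|\chi_1\|^2=1.$$

Neither vector depends on $s_v$, and $\chi_0$ depends on no sign in the subtree of $v$. As the signs of the $m$ children vary, $\chi_1$ runs through $2^m$ orthogonal vectors of equal length.

The coefficient of $s_v$ in $f$ is $D_vf=2\operatorname{Re}\langle\chi_0|O|\chi_1\rangle$. Averaging over the children's signs alone, Bessel's inequality gives

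$$\mathbb E(D_vf)^2\le4\cdot2^{-m}\|\chi_0\|^2\|\chi_1\|^2\le2^{-m}.$$

Let $f_t$ be the average of $f$ over all signs of height greater than $t$. Fix the signs of height less than $t$, and average over the rest. Every monomial of $f-f_t$ contains a sign of height greater than $t$, and the children of such a vertex have not been fixed. By Parseval's identity,

$$\mathbb E(f-f_t)^2\le\sum_{\operatorname{height}(v)>t}\mathbb E(D_vf)^2\le n2^{-m}.\tag{D1}$$

In stage $t$, let the ideal answer be $f_t$. Inductively, the queries of stage $t$ depend only on signs of height less than $t$, so (D1) applies to each of them. By Chebyshev's inequality, some ideal answer is invalid with probability at most $Nn2^{-m}/\tau^2$.

After $T$ stages the ideal output is independent of the root sign. The two values of that sign give orthogonal targets, so the squared overlap exceeds $1/2$ with probability at most $1/2$. The claimed bound therefore holds on average over the signs, and hence for some target. ∎

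**Remark 1.** Adversarial rounding is not essential. Suppose each query $0\le O\le\mathbb 1$ instead returns one outcome of the measurement $\{O,\mathbb 1-O\}$ on a fresh copy. Couple this bit to an ideal bit of mean $f_t$. By (D1), the two runs differ with probability at most $N\sqrt{n2^{-m}}$. For $r\ge\log n$, a learner using polynomially many such measurements therefore also needs $(1-o(1))\log n/\log\log n$ stages.
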